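# Causes of Effects in Random Causal Networks: Sharp thresholds for the probability of benefit

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram can narrow the bounds that population data place on the probability of necessity and sufficiency (PNS), the fraction of individuals who benefit from a treatment. Mueller, Li and Pearl measured this narrowing by drawing random probability tables for a few small diagrams. We prove that in large random diagrams, with binary variables and no hidden confounders, the tight bounds undergo two phase transitions.

Let the treatment be the first and the outcome the last of $n+1$ ordered variables. Include each forward arrow with probability $c\log n/n$, and draw the table entries independently and uniformly. As $n\to\infty$, the tight upper bound tends to $0$ for $c<3/2$ and is asymptotically between $1/4$ and $1/3$ for $c>3/2$. The tight lower bound tends to $0$ for $c<3$ and to $1/6$ for $c>3$. In the last phase every compatible model has many beneficiaries, although the average effect vanishes and the Tian–Pearl bounds, even stratified on all non-descendants of the treatment, tend to $[0,1/2]$. If arrows may span only a slowly vanishing fraction of the order, the three limiting intervals are exactly $[0,0]$, $[0,1/4]$ and $[1/6,1/4]$. We also give percolation bounds for arbitrary positive data on any diagram with binary mediators and no hidden confounders.

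## 1 INTRODUCTION

Trials report averages, while decisions concern individuals. Imagine a trial in which half of the patients recover with a drug and half recover without it. The drug may be inert. It may also cure one half of the population and prevent the recovery of the other half. Accordingly, the bounds of Tian and Pearl (2000) place the fraction of beneficiaries anywhere between 0% and 50%. Suppose the investigators search all baseline characteristics for a subgroup in which the drug has an effect, and find none. It is tempting to conclude that nothing more can be learned.

Now suppose they have also mapped the large network of intermediate variables through which the drug acts. They know its diagram and the conditional probability table of each variable. Can this population-level knowledge show that anyone benefits?

Mueller, Li and Pearl (2021) showed that a diagram, with measurements of its variables, can narrow the Tian–Pearl bounds. To see how much is typically gained, they drew random tables for four small diagrams, and the remaining gap averaged 0.166 in each. None of those four diagrams had a mediator. Their theorems on mediators improve only the upper bound. Even an arbitrarily long chain of binary mediators, unobserved for the individual, leaves the lower bound unchanged (Dawid et al., 2024). These results suggest a negative answer.

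For large random networks we show that the answer changes abruptly with the density of arrows. With uniformly random tables there are three phases. In a sparse network, the data show that almost nobody responds. At intermediate density, they leave the question open. In a denser network, they show that asymptotically at least one individual in six is helped and at least one in six is harmed. No comparison of treated and untreated subgroups reveals this.

The reason is that a change of treatment spreads through the mechanisms of each individual, even when its signed effects cancel in the population. For one prescribed rule of assigning mechanisms, this spread is easy to compute. Tight bounds, however, range over all models that fit the tables, including models designed to exploit their particular values. Our main task is to show that this freedom cannot move the thresholds.

## 2 PRELIMINARIES AND RELATED WORK

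We use structural causal models with finite variables and no hidden confounders (Pearl, 2009). The treatment $X$, the outcome $Y$ and all variables on directed paths between them are binary, with $x=y=1$ and $x'=y'=0$.

Each node $v$ has a random *response function* $R_v$, which maps each configuration $a$ of its parents to a value of $v$ (Balke and Pearl, 1994). Response functions of different nodes are independent. The *table* of a binary node is $p_v(a)=P(R_v(a)=1)$. We assume that the observational distribution is positive. It then determines the tables, and hence the result of every experiment.

Write $\sigma_v$ and $\sigma'_v$ for the values of $v$ in one individual under $do(x)$ and $do(x')$. Node $v$ *responds* if $\sigma_v\ne\sigma'_v$, and it is *reached* if one of its parents responds. Thus $X$ always responds, and any other node can respond only if it is reached.

**Definition 1 (Probability of necessity and sufficiency; Pearl, 1999).** $\text{PNS}=P(y_x,y'_{x'})$.

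With $\Delta=P(y_x)-P(y_{x'})$, the probability of harm is $\text{PNS}-\Delta$, so

$$2\,\text{PNS}=\Delta+P(Y\text{ responds}).\tag{1}$$

**Definition 2 (Tight bounds).** A model is *compatible* if it has the given diagram and tables. The tight bounds $L$ and $U$ are the minimum and maximum of PNS over compatible models.

**Definition 3 (Random tables).** Tables are *random* if their entries $p_v(a)$ are drawn independently from a fixed law on $[0,1]$ that has a bounded density and is symmetric about $1/2$. For two independent entries $p,p'$, put $\gamma=\mathbb E|p-p'|$.

We have $0<\gamma<1/2$, and $\gamma=1/3$ for uniform entries.

**Definition 4 (Random diagram).** Fix $c>0$, and let $w$ be an integer with $n/\sqrt{\log\log n}\le w\le n$. The diagram $G(n,c,w)$ has binary nodes $0,\dots,n$, with $X=0$ and $Y=n$. Each arrow $i\to j$ with $0<j-i\le w$ is present independently with probability $q=c\log n/n$.

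The case $w=n$ is the usual Erdős–Rényi acyclic graph, in which reachability has its threshold at $c=1$ (Pittel and Tungol, 2001). Smaller $w$ forbids direct effects across long stretches of the order.

When $X$ has no parents, the Tian–Pearl bounds are

$$\max\{0,\Delta\}\le\text{PNS}\le\min\{P(y_x),P(y'_{x'})\}.\tag{2}$$

For a set $Z$ of non-descendants of $X$, the covariate bounds of Mueller et al. (2021) are then

$$\sum_z P(z)\max\{0,P(y_x|z)-P(y_{x'}|z)\}\le\text{PNS}\le\sum_zP(z)\min\{P(y_x|z),P(y'_{x'}|z)\}.\tag{3}$$

Related bounds appear in Kuroki and Cai (2011) and Dawid et al. (2017). Shu et al. (2026) extend the covariate and mediator bounds to multivalued variables, again with no gain in the lower bound from mediators. For a given diagram, tight bounds can be written as polynomial programs (Zhang et al., 2022), but bounding counterfactuals is NP-hard in general (Zaffalon et al., 2023). Zhou and Sun (2026) give exact algorithms when the individual's complete factual record is known. To our knowledge, the limiting behavior of the tight bounds in large random diagrams has not been determined before.

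The closest ideas come from statistical physics. The spread of a perturbation in random Boolean networks goes back to Kauffman (1969) and Derrida and Pomeau (1986); see Seshadhri et al. (2011) for rigorous results on short time scales. Those works fix the law of the mechanisms. Hinrichsen et al. (1997) proposed classifying a stochastic system by whether a perturbation spreads under all, some or none of its implementations. They located these phases for one cellular automaton, relying in part on simulation and on comparison inequalities stated without proof. Our three phases are a rigorous instance of their classification. The comparison of disagreements with independent percolation follows van den Berg and Maes (1994).

## 3 BOUNDS WITH CAUSAL DIAGRAM

### 3.1 Arbitrary diagrams

#### 3.1.1 Arbitrary tables

Let $Y$ be a descendant of $X$. Let $M$ consist of the nodes on directed paths from $X$ to $Y$, including $Y$ and excluding $X$. A *private covariate* of $v\in M$ is a parent of $v$, other than $X$, that has no parents and no other children. Let $Z_v$ be the possibly empty set of these, and let $B$ contain all remaining non-descendants of $X$.

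Write the table of $v$ as $p_v(a,z,b)$, where $a$ now ranges over the parents in $M\cup\{X\}$. Define

$$d_v^-(b)=\min_{a\ne a'}\sum_zP(Z_v=z)\,|p_v(a,z,b)-p_v(a',z,b)|,$$

$$d_v^+(b)=\max_{a\ne a'}\sum_zP(Z_v=z)\,\bigl(1-|p_v(a,z,b)+p_v(a',z,b)-1|\bigr).$$

For $s=(s_v)_{v\in M}$, declare $X$ open and open each $v\in M$ independently with probability $s_v$. Let $\theta(s)$ be the probability that a directed path of open nodes joins $X$ to $Y$. A scalar argument means that all $s_v$ are equal, and arguments are truncated to $[0,1]$.

**Theorem 5.** *For any diagram and positive distribution as in Section 2, with $Y$ a descendant of $X$,*

$$\Delta+\sum_bP(b)\,\theta(d^-(b))\;\le\;2\,\text{PNS}\;\le\;\Delta+\sum_bP(b)\,\theta(d^+(b)).\tag{4}$$

*Proof.* See Appendix A.

Both sums can be estimated by sampling $b$, sampling the open nodes and checking for a path. Without mediators, (4) reduces to (3) with $Z$ the other parents of $Y$. In general (4) need not be tight, and it should be intersected with the earlier bounds.

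#### 3.1.2 Random tables

When private covariates take many values, percolation determines the average tight lower bound, however complicated the diagram is.

**Theorem 6.** *In the setting of Theorem 5, fix the distribution of the non-descendants of $X$ and give the nodes of $M$ random tables. Suppose that each $v\in M$ has at most $K$ parents in $M\cup\{X\}$ and satisfies $\sum_zP(Z_v=z)^2\le1/m$. Then, with $\eta=\sqrt{K/m}$,*

$$\theta(\gamma-\eta)\le2\,\mathbb EL\le\theta(\gamma),\qquad\theta(1/2)\le2\,\mathbb EU\le\theta(1-\gamma+\eta).$$

*If $X$ is a parent of $Y$, then $\tfrac12-\gamma\le\mathbb E(U-L)\le\tfrac12-\gamma+\eta$. If $M=\{Y\}$, one may take $\eta=0$.*

*Proof.* See Appendix B.

### 3.2 Large random diagrams

#### 3.2.1 Two thresholds

Our main result assumes no private covariates. The variables over which a table is averaged may themselves respond to treatment, and the model may choose how they respond. All limits below are in probability over the diagram and its tables, as $n\to\infty$.

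**Theorem 7.** *Given $G(n,c,w)$ with random tables:*

*(a) $L\to0$ if $c<1/\gamma$, and $L\to\gamma/2$ if $c>1/\gamma$.*

*(b) $U\to0$ if $c<1/(1-\gamma)$. If $c>1/(1-\gamma)$, then*

$$\tfrac14-o(1)\le U\le\tfrac{1-\gamma}2+o(1).$$

*Proof.* See Appendices C and D.

#### 3.2.2 Short arrows

Restrictions on the correlation of the two potential outcomes are sometimes assumed in order to narrow bounds (Wu et al., 2024). When arrows are short, such a restriction follows from the diagram and the data.

**Theorem 8.** *Given $G(n,c,w)$ with random tables and $w=o(n)$, the minimum over compatible models of the correlation of $Y_x$ and $Y_{x'}$ is at least $-o(1)$. Consequently $U\to1/4$ if $c>1/(1-\gamma)$.*

*Proof.* See Appendix E.

#### 3.2.3 Covariates and direct effects

The next theorem shows that stratification yields none of this information, and that a single direct arrow removes both transitions.

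**Theorem 9.** *Given $G(n,c,w)$ with random tables:*

*(a) $P(y_x)$ and $P(y_{x'})$ tend to $1/2$, so the bounds (2) tend to $[0,1/2]$. If $c>1$, so do the bounds (3), uniformly over all sets $Z$ of non-descendants of $X$.*

*(b) If the arrow $X\to Y$ is added before the tables are drawn, then $L\to\gamma/2$ and $U\to(1-\gamma)/2$ for every $c$.*

*Proof.* See Appendix F.

## 4 EXAMPLES

### 4.1 OPPOSING PATHWAYS

A randomly assigned drug acts only through two parallel mediators, each of which promotes recovery. It raises the probability of the first from 0.1 to 0.9 and lowers that of the second from 0.7 to 0.3. Given their values $a_1,a_2$, recovery has probability $0.05+0.3a_1+0.6a_2$.

Half of each trial arm recovers, so (2) gives $[0,0.5]$, and the mediator theorems of Mueller et al. also have lower bound 0. The values of $d^-$ are 0.8 and 0.4 for the mediators and 0.3 for $Y$. Theorem 5 gives

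$$\text{PNS}\ge\tfrac12\,(1-0.2\times0.6)\times0.3=0.132.$$

At least 13.2% of patients benefit, and as many are harmed.

### 4.2 A NULL TRIAL IN A LARGE NETWORK

Return to the trial in the introduction. Let its network be $G(n,4,w)$ with $w=o(n)$ and uniform entries. The trial and every covariate analysis give $[0,1/2]$ in the limit, while the tight bounds tend to $[1/6,1/4]$. The diagram removes five sixths of the interval.

Since $X$ has no parents, the probability of necessity is $P(y'_{x'}|x,y)=\text{PNS}/P(y_x)$. In the limit, between one third and one half of the treated patients who recovered owe their recovery to the drug.

## 5 SIMULATION RESULTS REVISITED

The four diagrams simulated by Mueller et al. have $M=\{Y\}$. By Theorem 6, their average gap is exactly $1/2-\gamma$, whatever the covariates are. For uniform entries this is $1/6$, which agrees with the reported 0.166. Normalizing two uniform numbers, as in their pseudocode, would instead give $\gamma=4\log2-5/2$ and a gap near 0.227. Our theorems cover both laws.

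Table 1 shows what the same experiment gives in large diagrams. Its entries are limits from Theorems 7–9. The gap of $1/6$ survives when there is a direct arrow, and otherwise gives way to three phases.

| Density | Bounds (2) | Bounds (3) | Tight bounds | Tight bounds with $X\to Y$ added |
|---|---|---|---|---|
| $1<c<3/2$ | $[0,\frac12]$ | $[0,\frac12]$ | $[0,0]$ | $[\frac16,\frac13]$ |
| $3/2<c<3$ | $[0,\frac12]$ | $[0,\frac12]$ | $[0,\frac14]$ | $[\frac16,\frac13]$ |
| $c>3$ | $[0,\frac12]$ | $[0,\frac12]$ | $[\frac16,\frac14]$ | $[\frac16,\frac13]$ |

*Table 1: Limiting bounds on PNS in $G(n,c,w)$, for uniform entries and $w=o(n)$.*

## 6 DISCUSSION

One might expect that making every node respond as rarely as possible always minimizes PNS. A variant of the coin example in Mueller et al. shows otherwise. Let $X$ be a bet, and let a fair coin be a child of $X$. The bettor wins with probability 0.9 if the two match and 0.1 otherwise. If the coin never responds to the bet, PNS is at least 0.4. If the coin always flips when the bet changes, PNS can be 0. Both models have the same tables, so more response upstream can mean less response downstream.

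Theorem 7 says that in a large random diagram such cancellations cannot shift the thresholds. Its proof follows the response through a small, adaptively chosen part of the network. Each node examined has many parents whose mechanisms have not yet been inspected. Their randomness spreads the inputs over so many table entries that no choice of mechanisms can favor convenient ones.

The results have limits. They rely on the independence of response functions, which experiments cannot verify. Independent table entries describe networks with strong interactions, and additive or monotone tables may behave differently; Theorem 5 still applies to those. Theorems 7–9 are asymptotic, and Theorem 7 does not treat the critical values of $c$. Finally, when $w$ is of order $n$ and $c>1/(1-\gamma)$, we confine $U$ to an interval but do not determine its limit.

## 7 CONCLUSION

For binary random networks with independent table entries and no hidden confounders, we have located the density at which population data stop ruling out individual responses, and the density at which they start to require them. Above the second threshold, mediators establish both benefit and harm where trials and covariates establish neither. For a given network with binary mediators, the percolation bounds offer a way to use this information without solving a polynomial program.

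## A Proof of Theorem 5

If two parent configurations $a\neq a'$ have entries $p,p'$, the Fréchet inequalities give

$$|p-p'|\le P(R_v(a)\ne R_v(a'))\le1-|p+p'-1|.\tag{5}$$

We also use *thinning*. If an event has conditional probability $r\ge s$ given the past, retaining it with probability $s/r$ gives a subevent of conditional probability exactly $s$. If $r\le s$, thinning its complement enlarges it to an event of conditional probability $s$.

Condition on $B=b$. The pairs $(R_v,Z_v)$, $v\in M$, remain independent, and we reveal them in causal order. When the turn of $v$ comes, it is known whether $v$ is reached. If it is, then by (5) it responds with conditional probability in $[d_v^-(b),d_v^+(b)]$.

For the lower bound, open a reached node by thinning its response to probability $d_v^-(b)$. Open an unreached node by an independent coin with the same probability. The nodes are then open independently, and by induction every node on an open path from $X$ responds. Hence $P(Y\text{ responds}\mid b)\ge\theta(d^-(b))$.

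For the upper bound, enlarge each response event to probability $d_v^+(b)$ instead. If $Y$ responds, tracing responding parents backwards gives an open path from $X$. Hence $P(Y\text{ responds}\mid b)\le\theta(d^+(b))$. Average over $b$ and use (1). ∎

## B Proof of Theorem 6

Let $\omega_v$ be independent uniform variables on $[0,1]$. Each of the following mechanisms fits any table.

- *Threshold:* $R_v(a)=\mathbf 1[\omega_v\le p_v(a)]$. Two configurations give different values with probability $|p-p'|$.
- *Independent:* the values $R_v(a)$ are independent. Two configurations give different values with probability $\frac12-\frac12(2p-1)(2p'-1)$.
- *Reflected across a set $A$:* use the threshold rule with $\omega_v$ on $A$ and with $1-\omega_v$ off $A$. Configurations on opposite sides give different values with probability $1-|p+p'-1|$.

Averaged over random entries, these probabilities are $\gamma$, $1/2$ and $1-\gamma$. Also $\mathbb E\Delta=0$.

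Use threshold mechanisms throughout $M$, and reveal each table together with its response function. A reached node then responds with conditional probability $\gamma$. By (1), this model has $2\,\mathbb E\,\text{PNS}=\theta(\gamma)$, so $2\,\mathbb EL\le\theta(\gamma)$. Independent mechanisms likewise give $2\,\mathbb EU\ge\theta(1/2)$.

Fix $b$. Each sum defining $d_v^-(b)$ is a weighted average of independent variables in $[0,1]$ with mean $\gamma$. By Hoeffding's lemma it is sub-Gaussian with variance parameter at most $1/(4m)$. There are at most $4^K$ such sums, so

$$\mathbb Ed_v^-(b)\ge\gamma-\sqrt{2\log(4^K)/(4m)}\ge\gamma-\eta.$$

Similarly $\mathbb Ed_v^+(b)\le1-\gamma+\eta$. The function $\theta$ is nondecreasing and affine in each coordinate, and different nodes have independent tables. Thus $\mathbb E\theta(d^\pm(b))=\theta(\mathbb Ed^\pm(b))$, and Theorem 5 gives the other two inequalities.

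If $X$ is a parent of $Y$, then $\theta(s)=s$. Reflecting the mechanism of $Y$ across $\{X=x\}$ gives $2\,\mathbb EU\ge1-\gamma$, and the bounds on the gap follow. If $M=\{Y\}$, there is only one pair $\{a,a'\}$, so the loss $\eta$ does not arise. ∎

## C Lemmas for random diagrams

Fix an integer $k\ge24\max\{1,c\}$, which later proofs may take larger, and put $\delta=1/k$. Throughout, $n$ is large and "w.h.p." means with probability tending to 1. Set

$$h=\lfloor\delta^2w\rfloor,\quad\lambda=qh,\quad\kappa=(\log n)^{-1/2},\quad\mu=e^{-(\log n)^{1/3}},\quad\varepsilon=e^{-(\log n)^{1/4}}.$$

Then $\lambda=\Omega(\log n/\sqrt{\log\log n})$ and

$$e^\lambda\le n^{c\delta^2}\le n^{\delta/24},\qquad(1-\kappa)^{\delta\lambda/5}\le\mu/2.\tag{6}$$

Write $\mathrm{An}(S)$ for $S$ together with its ancestors. Call the positive multiples of $k$ *reserved*. For $v>h$, let $F_v$ be the set of reserved parents of $v$ in $[v-h,v)$. Node $v$ is *regular* if $v>h$ and $|F_v|\ge\delta\lambda/2$. By Chernoff's bound, a given $v>h$ is irregular with probability $e^{-\Omega(\lambda)}$.

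Let $S$ be a set of nodes below $v$. A member of $F_v$ is *fresh* if it is neither in $\mathrm{An}(S)$ nor an ancestor of another parent of $v$. Node $v$ is *clear of $S$* if it is regular and all but at most $4k$ members of $F_v$ are fresh.

**Lemma 10 (The diagram).** *For each $v$, let $S_v$ be a set of nodes below $v$, determined by the arrows among those nodes and by coins independent of the diagram. W.h.p.:*

*(a) every node has at most $\log^2n$ parents and at most $\log^2n$ children;*

*(b) no node above $n-n/(4c)$ has two children in $\mathrm{An}(Y)$;*

*(c) every regular $v$ with $|S_v|\le n^{1-\delta}$ is clear of $S_v$.*

*Proof.* Part (a) is Chernoff's bound.

Scan downwards from a node $u$, and let $A_t$ count the members of $\mathrm{An}(u)$ found after $t$ steps. Then $A_0=1$, and each step adds one with probability at most $qA_t$. The product $A_t(A_t+1)\cdots(A_t+j-1)$ therefore grows in expectation by a factor of at most $1+jq$ per step. So

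$$\mathbb EA_t^j\le j!\,e^{jqt}.\tag{7}$$

For (b), take $u=Y$ and $j=1$. W.h.p. at most $n^{1/3}$ ancestors lie in the stated range. While the count is this small, the next node has two children among them with probability at most $q^2n^{2/3}$. The sum over all nodes tends to 0.

For (c), apply (6), (7) with a large fixed $j$, and Markov's inequality. W.h.p. every $u$ satisfies $|\mathrm{An}(u)\cap[u-h,u]|\le n^{\delta/4}$. Fix $v$, and condition on the coins and on arrows below $v$ for which this holds and $|S_v|\le n^{1-\delta}$.

Reveal the arrows from $[v-h,v)$ into $v$ in decreasing order. Call a candidate *blocked* if it lies in $\mathrm{An}(S_v)$ or is an ancestor of a parent already found. Every member of $F_v$ that is not fresh is blocked. Stop if more than $\log^2n$ parents are found, which (a) excludes. At most $2n^{1-3\delta/4}$ blocked candidates are examined. The probability that $4k$ of them are parents is at most $(2qn^{1-3\delta/4})^{4k}\le n^{-2}$. Sum over $v$. ∎

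A law $\pi$ on pairs $(a,a')$ of parent configurations is a *product law* if the coordinate pairs $(a_u,a'_u)$ are independent. Constant coordinate pairs are allowed. The law is *spread* if neither $a$ nor $a'$ takes any one value with probability above $\mu$.

A node is *extreme* under an intervention if the table entry selected by its parents lies outside $[\kappa,1-\kappa]$. Let $\mathcal E$ be the event that, under $do(x)$ or under $do(x')$, at least half of $F_v$ is extreme for some regular $v$.

**Lemma 11 (The tables).** *Uniformly over diagrams with in-degrees at most $\log^2n+1$, random tables have the following properties w.h.p.*

*(a) For every node $v$ and every spread product law $\pi$, put $p=p_v(a)$, $p'=p_v(a')$ and $\tau=\pi(a\ne a')$. Each of these equalities holds with error at most $\varepsilon$:*

$$\begin{aligned}&E_\pi p=\tfrac12,\qquad E_\pi p'=\tfrac12,\qquad E_\pi[4p(1-p)]=\beta,\\&E_\pi|p-p'|=\gamma\tau,\qquad E_\pi[(1-|p+p'-1|)\mathbf 1_{a\ne a'}]=(1-\gamma)\tau,\\&E_\pi[(2p-1)(2p'-1)\mathbf 1_{a\ne a'}]=0.\end{aligned}\tag{8}$$

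*Here $\beta<1$ is the mean of $4p(1-p)$ for one random entry.*

*(b) Every compatible model has $P(\mathcal E)\le n^{-2}$.*

*Proof.* (a) McDiarmid's (1989) inequality states that a function of independent variables, which changes by at most $c_i$ when variable $i$ changes, deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum c_i^2)$.

For fixed $\pi$, each right side in (8) is the mean of the left side over the table. Let $\pi_1,\pi_2$ be the marginals of $\pi$. Changing the entry at $a$ changes a left side by at most $c_a=2\pi_1(a)+2\pi_2(a)$, and $\sum c_a^2\le16\mu$. An error above $\varepsilon/2$ thus has probability at most $2\exp(-\varepsilon^2/(32\mu))$.

With $K$ parents, a product law is specified by a point of $[0,1]^{4K}$. Divide this cube into cells of side at most $\varepsilon/(16K)$, and choose one spread law from each cell that contains one. Laws in the same cell are within $\varepsilon/4$ in $\ell_1$, so their errors in (8) differ by at most $\varepsilon/2$. There are $\exp(O(\log^3n))$ cells, whereas $\varepsilon^2/\mu$ exceeds every power of $\log n$. A union bound over nodes, cells and equalities proves (a).

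(b) Given the tables, the law of the variables under $do(x)$ does not depend on the model. When the tables are also random, the entries selected at successive nodes are independent draws from the entry law. If $D$ bounds its density, at least half of $F_v$ is extreme with probability at most $(8D\kappa)^{|F_v|/2}$. For regular $v$ this is $\exp(-\Omega(\lambda\log\log n))$, which is below every fixed power of $1/n$. Sum over $v$ and the two interventions, and apply Markov's inequality. ∎

For the next two lemmas, fix a diagram and tables with the properties in Lemma 11, and fix any compatible model.

**Lemma 12 (One node).** *Let $v$ be regular and let $S$ be a set of nodes below $v$. Let $\mathcal H(S,v)$ be generated by the response functions of $\mathrm{An}(S)\cup\mathrm{An}(v)$, omitting $v$ and its fresh parents. Given $\mathcal H(S,v)$, the law $\pi$ of the two parent configurations of $v$ is a product law. If $v$ is clear of $S$, then outside $\mathcal E$ this law is spread, and*

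$$\gamma\tau-\varepsilon\le P(v\text{ responds}\mid\mathcal H(S,v))\le(1-\gamma)\tau+\varepsilon,\tag{9}$$

*where $\tau=P(v\text{ is reached}\mid\mathcal H(S,v))$.*

*Proof.* By the definition of freshness, the only child of a fresh parent in $\mathrm{An}(S)\cup\mathrm{An}(v)$ is $v$. The revealed set is therefore closed under taking parents, and it contains all parents of fresh nodes. Both values of every revealed node are determined. The pair $(\sigma_u,\sigma'_u)$ of each fresh parent is then a function of its own $R_u$ alone. So $\pi$ is a product law.

Suppose $v$ is clear of $S$ and $\mathcal E$ fails. Under each intervention, at least $|F_v|/2-4k\ge\delta\lambda/5$ fresh parents are not extreme. By (6), $\pi$ is spread. Since $R_v$ is independent of all other response functions, (5) and (8) give (9). ∎

An *exploration* uses independent coins $\xi_v$, each equal to 1 with probability $s$. It maintains a *cluster*, initially $\{X\}$, and visits $v=1,\dots,n-1$ in order. If $v$ has a parent in the cluster, the exploration skips it, admits it to the cluster, or *tests* it. The choice may depend on the whole diagram and on the coins inspected so far. Only regular nodes may be tested, and a tested node is admitted exactly when $\xi_v=1$.

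A run is *clean* if each tested node is clear of the set tested before it. A run *arrives* if $Y$ has a parent in the final cluster. Write $P_\xi$ for probability over the coins.

**Lemma 13 (Comparison).**

*(a) If $s\le\gamma-\varepsilon$ and no node is admitted without a test, then*

$$P(Y\text{ is reached})\ge P_\xi(\text{the run is clean and arrives})-n^{-2}.$$

*(b) If $s\ge1-\gamma+\varepsilon$ and no node is skipped, then*

$$P(Y\text{ is not reached})\ge P_\xi(\text{the run is clean and does not arrive})-n^{-2}.$$

*Proof.* We construct the coins from the model. Suppose that $S$ has been tested and exactly the response functions of $\mathrm{An}(S)$ have been revealed. To test $v$, reveal $\mathcal H(S,v)$, and let $r$ be the conditional probability that $v$ responds. Then reveal the rest of $\mathrm{An}(v)$. Every choice depends only on information already revealed, so the unrevealed response functions keep their independent laws. Lemma 12 thus applies at each test.

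In case (a), if $r\ge s$, define $\{\xi_v=1\}$ by thinning the event that $v$ responds. In case (b), if $r\le s$, define it by enlarging that event. Otherwise use an independent coin. Each coin has conditional mean $s$ given the past, so the run has law $P_\xi$.

Suppose the run is clean and $\mathcal E$ fails. In (a), every cluster node responds, by induction. Indeed, a tested node has a parent in the cluster whose response is already known. So $\tau=1$, and (9) gives $r\ge s$. If the run arrives, $Y$ is reached.

In (b), (9) gives $r\le s$ at every test. A responding node other than $X$ has a responding parent, so by induction every responding node below $Y$ is admitted. If the run does not arrive, $Y$ is not reached. ∎

The right sides in Lemma 13 depend only on the diagram. If their averages over diagrams tend to 1, the left sides tend to 1 in probability, uniformly over compatible models.

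Divide $\{h+1,\dots,n-1\}$ into consecutive *blocks* of between $h$ and $2h$ nodes. Since $4h\le w$, all forward arrows within a block or between adjacent blocks are allowed. So are those from $X$ to the first block and from the last block to $Y$.

**Lemma 14 (Growth).** *Fix $0<s'<s\le1$ and a positive integer $\Lambda=o(h)$. Perform $N$ trials in at most $n/h$ consecutive groups, each of between $h/2$ and $2h$ trials. At a given trial, let $j$ count the successes in the previous group and so far in the current group. For the first group, count one previous success.*

*Suppose that, while the current group has fewer than $\Lambda$ successes, each trial succeeds with conditional probability at least $(s-o(1))\,qj/(1+2qj)$. Then w.h.p. the last group has at least $\min\{\Lambda,e^{s'qN}\}$ successes.*

*Proof.* Decreasing $s$ slightly removes the $o(1)$. Consider a group of $t$ trials that follows a group with $j_0\ge1$ successes, and put $j_1=\min\{\Lambda,\lceil j_0e^{s'qt}\rceil\}$. The waiting time for $j_1$ successes is dominated by a sum of independent geometric variables with means $(1/(qj)+2)/s$, for $j_0\le j<j_0+j_1$. This sum has mean at most

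$$\frac{1+\log(1+j_1/j_0)}{sq}+\frac{2\Lambda}s\le\frac{s'}s\,t+o(h)$$

and variance $O(q^{-2}+\Lambda)$. By Chebyshev's inequality it exceeds $t$ with probability $O(\lambda^{-2})$. There are $O(\sqrt{\log\log n})$ groups, so w.h.p. every group meets its target. Induction over the groups completes the proof. ∎

We will use the following bounds, which follow from $1-e^{-t}\ge t/(1+t)$:

$$1-(1-q)^j\ge\frac{qj}{1+2qj},\qquad\frac{1-(1-2q)^j}2\ge\frac{qj}{1+2qj}.\tag{10}$$

## D Proof of Theorem 7

By Lemma 10, w.h.p. $Y$ is clear of the empty set. Averaging Lemma 12 and (8) gives $P(y_x),P(y_{x'})=\frac12+o(1)$. By (1), uniformly over compatible models,

$$\frac\gamma2\,P(Y\text{ is reached})-o(1)\le\text{PNS}\le\frac{1-\gamma}2\,P(Y\text{ is reached})+o(1).\tag{11}$$

By (8), the threshold mechanism at $Y$ attains the left side up to $o(1)$. The independent mechanism at $Y$ gives $\text{PNS}=\frac14P(Y\text{ is reached})+o(1)$. In particular, $L\le\gamma/2+o(1)$ and $U\le(1-\gamma)/2+o(1)$ for every $c$. Four cases remain.

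**The lower bound for $c<1/\gamma$.** Use threshold mechanisms everywhere. As in Appendix B, after averaging over tables the response is percolation with parameter $\gamma$. Summing over possible paths gives $\mathbb EL\le q(1+\gamma q)^n\le qn^{c\gamma}\to0$.

**The lower bound for $c>1/\gamma$.** Choose $s'<s<\gamma$ and then $k$ so that $cs'(1-7\delta)>1$. Call *late* the shortest final run of blocks containing at least $4\delta n$ nodes, and call the other blocks *early*. The early blocks contain at least $(1-7\delta)n$ unreserved nodes, and the late blocks at least $3\delta n$.

Put $\Lambda=\lceil n^{1-2\delta}\rceil$. Test a regular, unreserved node with a parent in the cluster if either:

- it is early, and its block has fewer than $\Lambda$ cluster nodes so far; or
- it is late, and it belongs to $\mathrm{An}(Y)$.

Skip all other nodes. We show that the run is clean and arrives, w.h.p. over the diagram and the coins.

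*The run is clean.* Let $S_v$ be the set of early nodes tested before $v$. It is determined by the coins and the arrows below $v$. By Lemma 10(a), $|S_v|\le(1+\Lambda n/h)\log^2n\le n^{1-\delta}$. By Lemma 10(c), every tested $v$ is clear of $S_v$.

It remains to see that late tests destroy no freshness. Let $z<v$ be late tested nodes, and suppose $u\in F_v\cap\mathrm{An}(z)$. Since $u$ is reserved, $u\ne z$. Then $u$ has two children in $\mathrm{An}(Y)$, namely $v$ and a node no later than $z$. But $u>n-6\delta n\ge n-n/(4c)$, contrary to Lemma 10(b).

*The run arrives.* Call an unreserved node in a block *open* if it is regular and its coin is 1. Nodes are open independently, with probability $s-o(1)$. Regularity involves only arrows leaving reserved nodes, so openness is independent of all other arrows.

Apply Lemma 14 and (10) to the unreserved early nodes, with admission as success. Since $e^{s'qN}\ge n$, the last early block w.h.p. contains $\Lambda$ cluster nodes.

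Next scan the unreserved late nodes downwards from $Y$. Count a success when a node is open and has an arrow to $Y$ or to a previous success. By Lemma 14, the first late block w.h.p. contains at least $n^{3\delta}$ successes.

Neither scan has inspected the arrows from those $\Lambda$ cluster nodes to these successes. Since $q\Lambda n^{3\delta}\to\infty$, one of them is present w.h.p. This gives a path from the early cluster to $Y$ through open late ancestors of $Y$. Each of these is tested and admitted, so the run arrives.

Lemma 13(a) now gives $P(Y\text{ is reached})\to1$ uniformly over compatible models. By (11), $L\to\gamma/2$.

**The upper bound for $c<1/(1-\gamma)$.** Choose $1-\gamma<s<s'<1$ and $k$ so that $cs'+c\delta^2\le1-2\delta$. Among nodes with a parent in the cluster, test the regular ones and admit the others.

Conditioning on the presence of an incoming arrow does not increase the probability that a node is irregular. Different nodes have independent incoming arrows. Summing over paths from $X$, the expected size of the cluster is therefore at most

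$$(1+q)^h(1+s'q)^n\le n^{1-2\delta}.$$

By Markov's inequality and Lemma 10(a), w.h.p. at most $n^{1-\delta}$ nodes are tested. The tests before $v$ depend only on the coins and the arrows below $v$, so the run is clean by Lemma 10(c). It arrives with probability at most $qn^{1-2\delta}\to0$. Lemma 13(b) gives $U\to0$.

**The upper bound for $c>1/(1-\gamma)$.** Give $Y$ the independent mechanism. Give each node $1,\dots,n-1$ the mechanism reflected across the configurations with an even number of ones. Reveal incoming arrows, tables and response functions node by node.

If $j$ responding nodes are eligible to be parents of $v$, an odd number of them are parents with probability $(1-(1-2q)^j)/2$. In that case $v$ responds with probability $1-\gamma$.

Choose $s'<1-\gamma$ and $k$ with $cs'(1-\delta)>1$. Apply Lemma 14 and (10) to all blocks, with response as success and $\Lambda=\lceil\sqrt{h/q}\,\rceil=o(h)$. W.h.p. the last block has at least $\Lambda$ responding nodes. Since $q\Lambda\ge\sqrt\lambda\to\infty$, one of them is w.h.p. a parent of $Y$. Thus $P(Y\text{ is reached})\to1$ in probability in this model, and $U\ge\frac14-o(1)$. ∎

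## E Proof of Theorem 8

Fix an integer $r\ge1$. Let $T_j$ be the set of nodes with a directed path of at most $j$ arrows to $Y$, so $T_0=\{Y\}$. The expected size of $T_r$ is $O(\log^rn)$, and the membership of a node is independent of its incoming arrows. Hence w.h.p. all of $T_r$ is regular. Assume this and the conclusions of Lemmas 10 and 11, and fix any compatible model.

Put $n_0=n-(r+1)w$. Since $w=o(n)$, we have $n_0>\max\{0,n-n/(4c)\}$. Let $\mathcal H$ be generated by the response functions of the nodes up to $n_0$. For $v\in T_r$, let $\pi_v$ be the conditional law of its two parent configurations given $\mathcal H$.

*The laws $\pi_v$ are spread product laws.* For distinct parents $u_1,u_2$ of $v$, the sets $\mathrm{An}(u_1)$ and $\mathrm{An}(u_2)$ are disjoint above $n_0$. Otherwise two paths to $v$ would diverge above $n_0$, contrary to Lemma 10(b). So $\pi_v$ is a product law.

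The set $F_v$ lies above $n_0$. Reveal the nodes above $n_0$ in order, under either intervention. Whether a node is extreme is known before its value is drawn, and a node that is not extreme takes a prescribed value with probability at most $1-\kappa$. Thus each parent configuration has conditional probability at most

$$(1-\kappa)^{|F_v|/2}+P(\mathcal E\mid\mathcal H).$$

By Lemma 11(b), $P(\mathcal E\mid\mathcal H)\le1/n$ except with probability $1/n$. Condition on such a realization of $\mathcal H$. By (6), every $\pi_v$ is then spread.

*Negative correlation contracts at each step.* Put $\chi_v=2\sigma_v-1$, $\chi'_v=2\sigma'_v-1$ and $\rho_v=E[\chi_v\chi'_v\mid\mathcal H]$. By (8), both signs have conditional mean at most $2\varepsilon$ in absolute value for $v\in T_r$. Define

$$t_j=\max\bigl\{0,\max_{v\in T_j}(-\rho_v)\bigr\}.$$

Take $v\in T_j$ with $j<r$, and let it have $K\le\log^2n$ parents. They all lie in $T_{j+1}$. Let $\tilde\pi$ be the product law in which each parent $u$ has unbiased signs with the same $\rho_u$. Each coordinate law changes by at most $4\varepsilon$ in $\ell_1$, so $\|\pi_v-\tilde\pi\|_1\le4K\varepsilon$.

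Write $2R_v(a)-1=f(a)+g(a)$, where $f(a)=2p_v(a)-1$. The random function $g$ is independent of the parents and has mean zero. Also $|g|\le2$ and $Eg(a)^2=4p_v(a)(1-p_v(a))$. Hence

$$\rho_v=E_{\pi_v}[f(a)f(a')]+E_gE_{\pi_v}[g(a)g(a')].$$

The first term is at least $-\varepsilon$ by (8), since pairs with $a=a'$ contribute nonnegatively. For the second, expand $g$ in products of the parents' signs, as in the usual formula for noise stability (O'Donnell, 2014):

$$E_{\tilde\pi}[g(a)g(a')]=\sum_J\hat g(J)^2\prod_{u\in J}\rho_u\;\ge\;-t_{j+1}\,2^{-K}\sum_ag(a)^2.$$

Here $J$ ranges over sets of parents. The inequality uses Parseval's identity and the fact that a negative product contains a negative factor, whose absolute value is at most $t_{j+1}$.

Since $v$ is regular, the uniform law on pairs of configurations is spread. By (8), the mean of $2^{-K}\sum_ag(a)^2$ is therefore at most $\beta+\varepsilon$. Combining these estimates,

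$$t_j\le(\beta+\varepsilon)\,t_{j+1}+\varepsilon+16\varepsilon\log^2n.$$

As $t_r\le1$, we obtain $\rho_Y\ge-\beta^r-o(1)$. Average over $\mathcal H$. Since $r$ is arbitrary and $\beta<1$, we have $E[\chi_Y\chi'_Y]\ge-o(1)$ in probability, uniformly over compatible models.

Both signs have mean $o(1)$, so the same bound holds for the correlation. Finally, $P(Y\text{ responds})=\frac12(1-E[\chi_Y\chi'_Y])$. By (1), $U\le\frac14+o(1)$, and Theorem 7(b) supplies the matching inequality. ∎

## F Proof of Theorem 9

(a) The limits of $P(y_x)$ and $P(y_{x'})$ were shown in Appendix D.

Let $c>1$, and choose $s'<1$ and $k$ with $cs'(1-\delta)>1$. Apply Lemma 14 to all blocks but the last, with $s=1$ and $\Lambda=\lceil\sqrt{h/q}\,\rceil$, counting descendants of $X$ as successes. W.h.p. the second last block has at least $\Lambda$ descendants of $X$. The set $F_Y$ lies in the last block, and the expected number of its members with no parent among those descendants is at most $\lambda e^{-\sqrt\lambda}\to0$. So w.h.p. every member of $F_Y$ is a descendant of $X$.

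Let $S$ be the set of all non-descendants of $X$. Then $\mathrm{An}(S)=S$ misses $F_Y$. Since $Y$ is w.h.p. clear of the empty set, it is clear of $S$. By Lemma 12 and (8), outside $\mathcal E$ both $P(y_x\mid\mathcal H(S,Y))$ and $P(y_{x'}\mid\mathcal H(S,Y))$ are within $\varepsilon$ of $1/2$. Every $Z\subseteq S$ is determined by $\mathcal H(S,Y)$, so

$$\sum_zP(z)\,\bigl|P(y_x|z)-\tfrac12\bigr|\le\varepsilon+n^{-2},$$

and likewise for $x'$. Substituting into (3) proves the claim.

(b) Adding $X\to Y$ changes neither $F_Y$ nor which of its members are fresh, and Lemma 11 still applies. So (11) holds, now with $Y$ always reached. By (8), the threshold mechanism at $Y$ gives $\text{PNS}=\gamma/2+o(1)$. The mechanism reflected across $\{X=x\}$ gives $\text{PNS}=(1-\gamma)/2+o(1)$. ∎
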